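# On the Exact Bottleneck of Deep ReLU Nets: Depth Bounds for Rank-One Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay is known to push most weight matrices of a deep ReLU net towards low rank. For general data the available results are approximate: they bound the trailing singular values by negative powers of the depth. This paper proves that on finite data the bottleneck is exact. Consider $N$ samples with distinct inputs and distinct targets, and sufficiently wide nets whose biases are not penalized. Every interpolating net of minimal weight norm then has weight matrices of rank exactly one in all but a bounded number of layers. The bound is independent of the depth, polynomial in $N$, and logarithmic in the conditioning of the data. Beyond a finite depth, optimal nets can therefore be obtained by inserting identity layers. For nets without biases we treat arbitrary targets and all stationary points, and show that every layer from an explicit index on has rank one. An example shows that this index is sharp up to four layers.

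## 1 Introduction

Norm regularization and low rank are closely linked in deep learning. For linear nets, the least squared weight norm per layer needed to realize a matrix tends to its rank as the depth $L$ grows [1]. For ReLU nets, experiments show a *bottleneck*: a few layers compress the data, many low-rank layers carry them, and a few layers produce the output [2], [3]. For a fixed finite training set and large depth the relevant rank is one, because the samples can be encoded on a line.

Timor, Vardi and Shamir [4] showed that the weight matrices of deep minimum-norm nets are close to rank one on average over the layers. Jacot [2] proved that the Jacobian of the learned function and at least one hidden representation are approximately of rank one. The layerwise estimate in [3], which also covers higher ranks, makes the trailing singular values of order $L^{-1/2}$ in most layers. Bantzis, Simon and Jacot [5] study the fastest direction of escape from the origin and bound the ratio of the second to the first singular value in layer $l$ by a multiple of $l^{-1/4}$. A Hamiltonian description for leaky residual nets is given in [6]. Exact low rank is known under further hypotheses, such as whitened or rank-one data [7], or layers that are assumed to act linearly [8].

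These results leave open whether the bottleneck is exact. A singular value $\varepsilon$ costs only $\varepsilon^2$, so a bound on the norm cannot force it to vanish. A related question is whether depth eventually stops helping. It is suggested informally in [2, Sec. 4.3] that a deeper optimal net arises from a shallower one by inserting approximate identity layers, and [3] starts from an assumed expansion of the optimal cost in powers of $1/L$.

The present paper answers both questions for finite data with distinct targets. As in [9], and unlike [2], [3], the biases are not penalized. We prove that in every minimizer the number of weight matrices of rank above one is bounded independently of $L$. We also prove that the optimal cost is exactly $LP^{2/L}$ for a constant $P$ and all large $L$. For nets without biases we obtain a sharp bound at every stationary point. In the setting of [5], it replaces the ratio $l^{-1/4}$ by zero from a fixed layer on. We are not aware of earlier exact results of this kind for general data.

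The first step is the usual counting argument of turnpike theory, which combines a storage function with reachability [10] and was applied to residual nets in [11]. Our logarithmic storage function plays the role of the log-determinant in [3]. This step gives only approximate information. The main work is to obtain an *exact* turnpike in the sense of [12]. To this end, we show that most of an optimal net is a gated linear net [13] with few kinds of gates, and we eliminate one by one the gates that can sustain a second singular value.

Section 2 states the problem and collects preliminaries. Section 3 contains the main results, and Section 4 gives two examples. Section 5 discusses the limits of the analysis.

## 2 Minimum-Norm Training of ReLU Nets

A net of depth $L\ge2$ is the system
$$
z_l=W_la_{l-1}+b_l,\qquad a_l=\sigma(z_l),\qquad a_0=x,\qquad f(x)=z_L, \tag{1}
$$
where $\sigma=\max(\cdot,0)$ acts entrywise. The input and output dimensions are arbitrary. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathrm{sv}_2$ for the second singular value. The symbol $O(\cdot)$ hides absolute constants only.

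### 2.1 Problem Statement

Consider data $(x_i,y_i)$, $i=1,\dots,N$, with $N\ge2$. Set $n=N-1$ and $[n]=\{1,\dots,n\}$. The following assumption is in force through Section 3.4.

**Assumption 1 (Distinct samples).** The inputs $x_i$ are pairwise distinct, and so are the targets $y_i$. □

The training problem is
$$
R_L=\min\Big\{\sum_{l=1}^L\|W_l\|_F^2\ :\ f(x_i)=y_i\text{ for all }i\Big\}, \tag{2}
$$
where the minimum is over all weights, biases and hidden widths. Let $P_L$ be the minimum of $\prod_l\|W_l\|_F$ under the same constraints. Positive factors can be moved between layers without changing $f$, provided the biases are rescaled. By the inequality of arithmetic and geometric means,
$$
R_L=LP_L^{2/L},
$$
and every minimizer of (2) attains $P_L$. Our bounds involve the quantity
$$
\Lambda(P)=\sum_{i<i'}\log\frac{P\,|x_i-x_{i'}|}{|y_i-y_{i'}|}.
$$

### 2.2 Preliminaries

A neuron of hidden layer $l$ has a row in $W_l$ and a column in $W_{l+1}$. Its *mass* is the product of their norms. By the Cauchy–Schwarz inequality,
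$$
\text{total mass of layer }l\ \le\ \|W_l\|_F\,\|W_{l+1}\|_F. \tag{3}
$$
Rescaling the neurons individually, and removing those of mass zero, produces equality without changing the total mass, $z_{l+1}$, or the other matrices; cf. [9].

Let $\xi_1,\dots,\xi_N$ be points and $v$ a unit vector with $v\cdot\xi_1<\dots<v\cdot\xi_N$. For arbitrary vectors $\phi_k$, the map
$$
\xi\mapsto\sum_{k=1}^n\phi_k\,\frac{\sigma(v\cdot\xi-v\cdot\xi_k)-\sigma(v\cdot\xi-v\cdot\xi_{k+1})}{v\cdot(\xi_{k+1}-\xi_k)} \tag{4}
$$
has increment $\phi_k$ between $\xi_k$ and $\xi_{k+1}$. It is a hidden layer of mass $2\sum_k|\phi_k|/\big(v\cdot(\xi_{k+1}-\xi_k)\big)$.

**Lemma 1 (Reachability and existence).** Choose a unit vector $v$ for which the numbers $v\cdot x_i$ are distinct, and sort the samples by them. For all $L\ge2$,
$$
P_L\le\bar P:=2\sum_{k=1}^n\frac{|y_{k+1}-y_k|}{v\cdot(x_{k+1}-x_k)}.
$$
The minimum in (2) is attained with hidden widths at most $n^2+1$. □

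*Proof.* Carry $v\cdot x$, shifted to be positive on the data, through $L-2$ layers of width one and unit norm. Then apply (4). This proves the bound.

The width reduction is a Carathéodory argument, as in [15]. The increments of $z_{l+1}$ on the data span a space of dimension at most $n$. Projecting the columns of $W_{l+1}$ onto this space, and adjusting $b_{l+1}$, changes nothing on the data. The contribution of a neuron of layer $l$ to the increments then lies in a space of dimension at most $n^2$. Hence $n^2+1$ of the neurons, reweighted, give the same increments with the same total mass. Apply this and (3) to each hidden layer.

If a neuron is active on all samples or on none, move its bias until its preactivation vanishes at one sample, compensating in the next bias. With bounded widths and weights, all biases are then bounded. Compactness gives a minimizer. ∎

In particular, every global minimizer at fixed widths of at least $n^2+1$ solves (2).

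Fix a minimizer and rescale it so that $\|W_l\|_F=1$ for all $l$. It now interpolates the targets $y_i/P_L$, and no net of depth $L$ does so with a smaller product of norms. Thus equality holds in (3), and the row and column of each neuron have equal norms. We delete neurons for which both vanish. The row and column of neuron $j$ can then be written as
$$
\sqrt{\mu_j}\,w_j^\top\quad\text{and}\quad\sqrt{\mu_j}\,u_j,\qquad |w_j|=|u_j|=1,
$$
where the masses $\mu_j>0$ sum to one in each hidden layer.

Since $\sigma(-z)=-\min(z,0)$, a neuron may equally use the activation $\min(\cdot,0)$, after a sign change of its row, bias and column. We allow both forms. This affects neither norms nor ranks.

## 3 A Dissipativity Approach to Exact Bottlenecks

Set
$$
\eta=c_0n^{-8},\qquad \rho=n\sqrt\eta,
$$
where $c_0>0$ is a sufficiently small absolute constant.

### 3.1 Quiet Intervals

Let $d_l(i,i')=|z_l(x_i)-z_l(x_{i'})|$, with $z_0=x$. All normalized layers are nonexpansive, so $d_l(i,i')$ is nonincreasing in $l$. The storage function
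$$
S_l=\sum_{i<i'}\log d_l(i,i')
$$
therefore decreases, and $S_0-S_L=\Lambda(P_L)$. We call an interval $[s,t]$ of layers *quiet* if $S_{s-1}-S_t\le\eta$. On such an interval no distance shrinks by more than the factor $e^{-\eta}$.

**Proposition 2 (Few quiet intervals suffice).** After removal of at most $\Lambda(P_L)/\eta$ separating layers, the remaining layers form at most $1+\Lambda(P_L)/\eta$ quiet intervals. □

*Proof.* Starting from the first layer, take the longest quiet interval, possibly empty. Remove the next layer and repeat. Each interval together with the removed layer after it decreases $S$ by more than $\eta$. ∎

A *type* is a nonempty initial or final segment of $[n]$. The type $[n]$ is *full*. The other $2n-2$ types are *proper*. The complement $I^c$ of a proper type is again a proper type.

**Lemma 3 (Gated linear form).** Let $[s,t]$ be quiet, with $t>s$. We can renumber the samples and modify the hidden layers $s,\dots,t-1$, preserving minimality, all ranks and all distances $d_l$, so that the scaled increments
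$$
\delta_{l,k}=\frac{a_l(x_{k+1})-a_l(x_k)}{d_{s-1}(k,k+1)},\qquad k\in[n],
$$
have the following properties.

(a) For $s\le l\le t$ there is a unit vector $v_l$ such that, for all $k$,
$$
\delta_{l-1,k}=v_l+O(\sqrt\eta),\qquad e^{-\eta}\le|W_l\delta_{l-1,k}|\le|\delta_{l-1,k}|\le1.
$$

(b) For $s\le l<t$, each neuron $j$ of layer $l$ satisfies $w_j\cdot\delta_{l-1,k}>0$ for all $k$. It has a type $I_j$ such that
$$
\delta_{l,k}=D_{l,k}W_l\delta_{l-1,k},\qquad D_{l,k}=\operatorname{diag}\big(\mathbf 1_{I_j}(k)\big)_j. \tag{5}
$$
□

*Proof.* Let $v_l$ be a top right singular vector of $W_l$. By quietness, every difference $\delta=a_{l-1}(x_i)-a_{l-1}(x_{i'})$ satisfies $|W_l\delta|\ge e^{-\eta}|\delta|$. Since $\|W_l\|_F=1$, this gives $\mathrm{sv}_2(W_l)^2\le2\eta$, and then $\delta/|\delta|=\pm v_l+O(\sqrt\eta)$. Sort the samples by $v_s\cdot a_{s-1}(x_i)$. Then (a) holds for $l=s$.

Suppose that (a) holds for some $l<t$. For every unit vector $w$,
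$$
\text{the numbers }w\cdot\delta_{l-1,k}\text{ all have the same strict sign, or all are }O(\sqrt\eta). \tag{6}
$$
If the second alternative held for $w_j$, neuron $j$ would contribute scaled increments $O(\mu_j\sqrt\eta)$ to $z_{l+1}$. By (4), neurons of total mass $O(\rho\mu_j)<\mu_j$ produce the same increments. By (3) this contradicts minimality. Thus every preactivation is strictly monotone along the samples, and the sign convention makes it increasing.

Write $r_i=w_j\cdot a_{l-1}(x_i)$. Suppose that the threshold of neuron $j$ is $c=\theta r_k+(1-\theta)r_{k+1}$ with $0<\theta<1$. On the data,
$$
\sigma(r_i-c)=\theta\,\sigma(r_i-r_k)+(1-\theta)\,\sigma(r_i-r_{k+1}),
$$
and the same holds for $\min(\cdot,0)$. Split the neuron accordingly into two, with the same $w_j,u_j$ and with masses $\theta\mu_j$ and $(1-\theta)\mu_j$. This replaces $W_l,W_{l+1}$ by $QW_l,W_{l+1}Q^\top$ with $Q^\top Q=\mathrm{Id}$. It preserves norms, ranks, the distances $d_l$, and $z_{l+1}$ on the data.

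After the splitting no neuron is constant on the data, since it could otherwise be absorbed into a bias. So every neuron has a type, which proves (b). The vectors $\delta_{l,k}$ have nonnegative entries, so no two of them are close to opposite unit vectors. Hence (a) holds for $l+1$, with a suitable sign of $v_{l+1}$. ∎

### 3.2 Optimality Conditions

Until the end of Section 3.3 we fix a quiet interval in the form of Lemma 3.

A *block* consists of matrices $W_s,\dots,W_t$, with arbitrary hidden widths, and a type for each hidden neuron. It propagates the fixed vectors $\delta_{s-1,k}$ by (5) and has outputs $\zeta_k=W_t\delta_{t-1,k}$. It is *admissible* if $W_l\delta_{l-1,k}$ is entrywise positive for all $k$ and all $s\le l<t$. Every admissible block is realized by a ReLU net, since each threshold can be placed at the appropriate sample. The given block is admissible, and so are small perturbations of its matrices.

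**Lemma 4 (Exact penalization of output errors).** Suppose that admissible blocks converge to the given one as $h\downarrow0$, added neurons having weights that tend to zero. If the logarithm of their product of norms is at most $ch+o(h)$, and their outputs are $\zeta_k+hY_k+o(h)$, then
$$
c+3\sum_k|Y_k|\ge0.
$$
□

*Proof.* Cancel the output errors by adding the neurons (4), with direction $v_{t-1}$, to hidden layer $t-1$. By Lemma 3(a) their mass is at most $3h\sum_k|Y_k|+o(h)$. Adjusting $b_t$ restores $z_t$ on the data. By (3), the resulting net can be rescaled to have a product of norms at most $1+h(c+3\sum_k|Y_k|)+o(h)$. This product cannot be less than one. ∎

The inequality in the next lemma is the familiar condition that no new neuron is profitable [14]. We need it with co-states that are common to all layers.

**Lemma 5 (Co-states).** There are vectors $\beta_{l,k}$, $s\le l\le t$, with $|\beta_{l,k}|\le3$ and
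$$
W_l=\sum_k\beta_{l,k}\delta_{l-1,k}^\top,\qquad \beta_{l,k}=D_{l,k}W_{l+1}^\top\beta_{l+1,k}\quad(l<t). \tag{7}
$$
For $s\le l<t$ and $J\subseteq[n]$, put $M_l(J)=\sum_{k\in J}\beta_{l+1,k}\delta_{l-1,k}^\top$. Then every type $I$ and every neuron $j$ of layer $l$ satisfy
$$
\|M_l(I)\|\le1,\qquad \mathrm{sv}_2(M_l(I))=O(\rho),\qquad M_l(I_j)w_j=u_j,\qquad M_l(I_j)^\top u_j=w_j. \tag{8}
$$
□

*Proof.* Let $T_{l,k}=W_tD_{t-1,k}\cdots W_{l+1}D_{l,k}$ and $T_{t,k}=\mathrm{Id}$. Consider two kinds of variations.

- Replace $W_l$ by $W_l+hE$. Then $c=\langle W_l,E\rangle$ and $Y_k=T_{l,k}E\delta_{l-1,k}$.
- Add to layer $l$ a neuron of type $I$ with row $\sqrt h\,w^\top$ and column $\sqrt h\,u$, where $|u|=|w|=1$ and all $w\cdot\delta_{l-1,k}>0$. Then $c=1$ and $Y_k=\mathbf 1_I(k)(w\cdot\delta_{l-1,k})T_{l+1,k}u$.

Nonnegative combinations of these variations can be carried out simultaneously, connecting new neurons to old ones only. By Lemma 4, the convex cone of the resulting pairs $(c,Y)$ misses the open convex cone $\{c+3\sum_k|Y_k|<0\}$. Separation gives vectors $\beta_{t,k}$ of norm at most $3$ with $\sum_k\beta_{t,k}\cdot Y_k\le c$ for all variations. Put $\beta_{l,k}=T_{l,k}^\top\beta_{t,k}$.

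Variations of the first kind give (7). Those of the second kind give $|M_l(I)w|\le1$ under the first alternative of (6). Under the second alternative, $|M_l(I)w|=O(\rho)\le1$. By Lemma 3(a), $M_l(I)$ is within $O(\rho)$ of a matrix of rank at most one. The last two identities in (8) are column $j$ of $W_{l+1}$ and row $j$ of $W_l$ in (7), divided by $\sqrt{\mu_j}$. ∎

By (8), $(u_j,w_j)$ is the top singular pair of $M_l(I_j)$, with its sign fixed by Lemma 3(b). Neurons of the same type in the same layer are therefore parallel. Merging them preserves norms, ranks, distances and outputs. We merge until each layer has at most one neuron of each type, and apply Lemma 5 to the resulting block.

A layer $l$ is called *inner* if $s+1\le l\le t-2$.

**Lemma 6 (Alignment).** In each hidden layer of the block, the proper neurons have total mass at most $4\eta$. Give the full neuron the index $0$ and let $e_0$ be its coordinate vector. Then $\delta_{l,k}$ and $W_l\delta_{l-1,k}$ equal $e_0+O(\sqrt\eta)$ for $s\le l<t$. In inner layers, every neuron satisfies $w_j=e_0+O(\rho)$ and $u_j=e_0+O(\rho)$. □

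*Proof.* By (5),
$$
1-2\eta\le|\delta_{l,k}|^2\le\sum_{j:\,k\in I_j}\mu_j.
$$
Every proper type omits $1$ or $n$, which proves the mass bound. The vectors $\delta_{l,k}$ and $W_l\delta_{l-1,k}$ have norm in $[e^{-\eta},1]$. Their full coordinate is positive, and their other coordinates have squared norm at most $4\eta$. This proves the second assertion.

Let $l$ be inner. By (7), the proper coordinates of $\beta_{l+1,k}$ have norm $O(\sqrt\eta)$. Hence
$$
M_l(J)=\chi(J)\,e_0e_0^\top+O(\rho),\qquad \chi(J)=\sum_{k\in J}e_0\cdot\beta_{l+1,k}.
$$
Now (8) and $w_j\cdot\delta_{l-1,k}>0$ give $w_j=e_0+O(\rho)$ and $u_j=\chi(I_j)e_0+O(\rho)$. Thus $\chi(I_j)=\pm1+O(\rho)$.

For the full neuron the sign is positive, because $W_{l+1}\delta_{l,k}$ is within $O(\sqrt\eta)$ of both $u_0$ and $e_0$. A negative sign for a proper neuron would give $\chi(I_j^c)=2+O(\rho)$, contradicting $\|M_l(I_j^c)\|\le1$. ∎

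### 3.3 From Approximate to Exact Rank One

We say that a *conflict starts* at an inner layer $l$ if the type of one of its neurons is disjoint from the type of a neuron in layer $l$, or in layer $l+1$ when that layer is inner. A second-order variation shows that conflicts are rare.

**Lemma 7 (Few conflicts).** Conflicts start at fewer than $3n^2(n^2+2)$ layers of the block. □

*Proof.* There are at most $n^2$ pairs of disjoint types. If the assertion fails, one pair $\{I,I'\}$ is in conflict at $m=n^2+2$ starting layers that are congruent modulo $3$. Number these conflicts by $a=1,\dots,m$. For each of the two neurons $j$ in conflict $a$, multiply its row and its column by $\sqrt{1+\theta_a/\mu_j}$. The block remains admissible for small $\theta$, and different conflicts affect different matrices.

*Change of the cost.* If both neurons of conflict $a$ lie in one layer, the product of norms is multiplied by $1+2\theta_a$. If they lie in adjacent layers, the weight joining them is zero by (7), because their types are disjoint. The factor is then $(1+\theta_a)\sqrt{1+2\theta_a}$. In both cases its logarithm is at most
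$$
2\theta_a-\tfrac32\theta_a^2+o(\theta_a^2). \tag{9}
$$

*Change of the outputs.* The modification has the same effect as multiplying the gate of neuron $j$ in (5) by $1+\theta_a/\mu_j$. If $k\notin I\cup I'$, then $\zeta_k$ is unchanged. Otherwise exactly one neuron of each conflict has its gate open for $k$, so the output is affine in each $\theta_a$:
$$
\zeta_k(\theta)=\zeta_k+\sum_a\theta_aY_{a,k}+\sum_{a<b}\theta_a\theta_bY_{ab,k}+o(|\theta|^2). \tag{10}
$$
The coefficients arise from the product defining $\zeta_k$ by replacing one or two factors $W_{l+1}D_{l,k}W_l$ by $u_jw_j^\top$. By Lemma 6,
$$
u_jw_j^\top\delta_{l-1,k}=W_{l+1}\delta_{l,k}+O(\rho).
$$
All factors are nonexpansive, so $Y_{a,k}$ and $Y_{ab,k}$ equal $\zeta_k+O(\rho)$.

*An improving direction.* Each $Y_{a,k}$ lies in the range of $W_t$, which has dimension at most $n$ by (7). The equations
$$
\sum_a\vartheta_a=0,\qquad \sum_a\vartheta_aY_{a,k}=0\quad(k\in I\cup I')
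$$
amount to at most $n^2+1$ linear conditions. They have a solution with $|\vartheta|=1$, and then $\sum_{a<b}\vartheta_a\vartheta_b=-\frac12$. Take
$$
\theta=\sqrt h\,\vartheta+\tfrac h2(1,0,\dots,0).
$$
By (9), the logarithm of the product of norms is at most $-h/2+o(h)$. By (10), the outputs with $k\in I\cup I'$ change by $hY_k+o(h)$, where
$$
Y_k=\tfrac12Y_{1,k}+\sum_{a<b}\vartheta_a\vartheta_bY_{ab,k}=O(m\rho).
$$
Since $nm\rho=O(\sqrt{c_0})$, this contradicts Lemma 4.  ∎

In the absence of conflicts, we use a conserved quantity. For $J\subseteq[n]$ let $\omega(J)=\sum_{k\in J}\beta_{t,k}\cdot\zeta_k$. By (5) and (7), *every* hidden layer $l$ of the block satisfies
$$
\omega(J)=\sum_{j\text{ in layer }l}\mu_j\,u_j^\top M_l(J\cap I_j)\,w_j. \tag{11}
$$
Two types that intersect are either nested or cover $[n]$. Consequently,
$$
I\cap I'\ne\emptyset\quad\Longrightarrow\quad
\mathbf 1_{I'\setminus I}\in\big\{0,\ \mathbf 1_{I^c},\ \mathbf 1_{I^c}-\mathbf 1_{I'^c}\big\}. \tag{12}
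$$

**Lemma 8 (Elimination of a type).** Let $\mathcal L$ be an interval of inner layers at none of which a conflict starts. Either $W_l$ has rank one for all $l\in\mathcal L$, or some proper type occurs in $\mathcal L$ but only in its first or last layer. □

*Proof.* Let $\mathcal C$ be the set of proper types occurring in $\mathcal L$. If it is empty, each layer has one neuron and we are done. Otherwise put
$$
\Omega=\max_{I\in\mathcal C}\omega(I^c).
$$
We show that $\Omega=0$ gives the first alternative, and that otherwise a maximizing type gives the second.

*Step 1: estimates within a layer.* Fix $l\in\mathcal L$ and write $M=M_l$. For $I\in\mathcal C$ define
$$
g(I)=u_0^\top M(I^c)w_0=1-u_0^\top M(I)w_0\ge0,\qquad G=\max_{I\in\mathcal C}g(I).
$$
We have $M(I^c)w_0=u_0-M(I)w_0$ and $\|M(I)\|\le1$. This and the transposed identity give
$$
|M(I^c)w_0|^2\le2g(I),\qquad |M(I^c)^\top u_0|^2\le2g(I). \tag{13}
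$$
For a proper neuron $j$, let $\tau_j^2=|u_j-u_0|^2+|w_j-w_0|^2$. By (8), $M(I_j)=u_jw_j^\top+E$ with $Ew_j=0$, $E^\top u_j=0$ and $\|E\|=O(\rho)$. Since $\tau_j=O(\rho)$ by Lemma 6,
$$
\begin{aligned}
g(I_j)&=1-(u_0\cdot u_j)(w_0\cdot w_j)-(u_0-u_j)^\top E(w_0-w_j)\\
&=\big(\tfrac12+O(\rho)\big)\tau_j^2.
\end{aligned} \tag{14}
$$
In particular $\tau_j^2=O(G)$. Expanding around $(u_0,w_0)$ and using (13) gives
$$
u_j^\top M(I^c)w_j=O(G)\qquad\text{for all }I\in\mathcal C. \tag{15}
$$

*Step 2: comparison between layers.* Apply (11) with $J=I^c$ for $I\in\mathcal C$. The full neuron contributes $\mu_0g(I)$. A neuron whose type is disjoint from $I$ contributes exactly $\mu_j$, by (8). Every other neuron contributes $O(\mu_jG)$, by (12) and (15). Hence
$$
\omega(I^c)=\mu_0g(I)+\sum_{j:\,I_j\cap I=\emptyset}\mu_j+O(\eta G). \tag{16}
$$
Choosing $I$ with $g(I)=G$ shows that $0\le G\le2\Omega$. As $\Omega$ does not depend on the layer,
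$$
\tau_j=O(\sqrt\Omega)\qquad\text{for every proper neuron in }\mathcal L. \tag{17}
$$
If $\Omega=0$, all rows of $W_l$ are parallel for each $l\in\mathcal L$. This is the first alternative.

*Step 3: the maximizing type.* Let $\Omega>0$ and let $I_*$ attain it. Suppose that $I_*$ is the type of a neuron $*$ in a layer $l$ with $l-1,l,l+1\in\mathcal L$. There are no conflicts, so the sum in (16) vanishes for $I=I_*$. Then (14) and (16) give
$$
\tau_*^2\ge\Omega/2. \tag{18}
$$

We now bound $\tau_*$ from above. Use primes for the neurons of layer $l-1$, and put
$$
\nu(J)=\sum_{k\in J}(u_0\cdot\beta_{l+1,k})(w_{0'}\cdot\delta_{l-2,k}).
$$
The full coordinate of $M(J)^\top u_0$ is $\sqrt{\mu_{0'}}\,\nu(J)$. Thus (13) gives $\nu(I^c)=O(\sqrt\Omega)$ for all $I\in\mathcal C$. For a neuron $j$ of layer $l$, (5), (8) and (17) give
$$
\begin{aligned}
(w_j)_{j'}&=\sqrt{\mu_{j'}}\sum_{k\in I_j\cap I_{j'}}(u_j\cdot\beta_{l+1,k})(w_{j'}\cdot\delta_{l-2,k})\\
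&=\sqrt{\mu_{j'}}\,\big(\nu(I_j\cap I_{j'})+O(n\sqrt\Omega)\big).
\end{aligned}
$$
Every $I_{j'}$ meets $I_*$. By (12),
$$
(w_0-w_*)_{j'}=\sqrt{\mu_{j'}}\,\big(\nu(I_{j'}\setminus I_*)+O(n\sqrt\Omega)\big)=O\big(n\sqrt{\mu_{j'}\Omega}\big).
$$
The proper neurons have total mass at most $4\eta$, so the proper coordinates of $w_0-w_*$ have norm $O(\rho\sqrt\Omega)$. On unit vectors near $e_0$, the full coordinate is a $1$-Lipschitz function of the other coordinates. Therefore $|w_0-w_*|=O(\rho\sqrt\Omega)$.

For the columns, let primes refer to layer $l+1$. Then
$$
(u_j)_{j'}=\sqrt{\mu_{j'}}\sum_{k\in I_j\cap I_{j'}}(u_{j'}\cdot\beta_{l+2,k})(w_j\cdot\delta_{l-1,k}).
$$
The same argument, with $\sqrt{\mu_{0'}}\,\nu(J)$ now the full coordinate of $M(J)w_0$, gives $|u_0-u_*|=O(\rho\sqrt\Omega)$. Hence $\tau_*^2=O(\rho^2\Omega)$, contradicting (18). ∎

### 3.4 Depth Bounds for Minimum-Norm Nets

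**Theorem 9 (Exact bottleneck).** There is an absolute constant $C$ such that the following holds under Assumption 1. For every depth $L\ge2$ and every minimizer of (2),
$$
\#\{l:\operatorname{rank}W_l\ne1\}\ \le\ CN^{13}\big(1+\Lambda(P_L)\big)\ \le\ CN^{13}\big(1+\Lambda(\bar P)\big).
$$
The last bound does not depend on $L$. □

*Proof.* Consider one quiet interval from Proposition 2. At most three of its layers are not inner. Remove them and the layers at which a conflict starts. By Lemma 7, this removes $O(n^4)$ layers and leaves $O(n^4)$ intervals to which Lemma 8 applies.

Whenever the second alternative of Lemma 8 holds, remove the first and last layer of the interval. This reduces the number of proper types present, so it can happen at most $2n-2$ times. All remaining matrices have rank one.

Each quiet interval therefore contains $O(n^5)$ matrices of higher rank. Sum over the at most $1+\Lambda(P_L)/\eta$ quiet intervals and add the separating layers. The second inequality is Lemma 1. ∎

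Once $L$ exceeds this bound, the learned function factors through a scalar on the whole input space. Its Jacobian rank and bottleneck rank in the sense of [2] are then exactly one. The next result shows that further depth no longer improves the product of norms.

**Corollary 10 (Saturation of depth).** There is an integer $L_0=O\big(N^{13}(1+\Lambda(\bar P))\big)$ such that $P_L$ has the same value $P$ for all $L>L_0$. Thus
$$
R_L=LP^{2/L}=L+2\log P+\frac{2(\log P)^2}{L}+\cdots\qquad(L>L_0).
$$
A single net of depth at most $L_0$ yields a minimizer at every depth $L>L_0$, by inserting identity layers of width one and rescaling. □

*Proof.* Take $L$ larger than the bound of Theorem 9 and a normalized minimizer. In a quiet interval with at least two rank-one matrices, let
$$
W_l=pv_l^\top,\qquad W_{l'}=p'v_{l'}^\top
$$
be the first and the last, with unit factors. The ratios
$$
r_k=\frac{v_{l'}\cdot\delta_{l'-1,k}}{v_l\cdot\delta_{l-1,k}}
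=v_{l'}^\top D_{l'-1,k}W_{l'-1}\cdots W_{l+1}D_{l,k}\,p
$$
lie in $[e^{-\eta},1]$. Expanding over paths writes $r$ as a linear combination of indicators of intervals in $[n]$. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most one. With $r_0=r_{n+1}=0$, it follows that
$$
V:=\tfrac12\sum_{k=0}^n|r_{k+1}-r_k|\le1.
$$
Now write
$$
r=\alpha\mathbf 1_{[n]}+\sum_{k=1}^{n-1}(r_{k+1}-r_k)_+\mathbf 1_{[k+1,n]}+\sum_{k=1}^{n-1}(r_k-r_{k+1})_+\mathbf 1_{[1,k]}.
$$
Here $\alpha=r_1+r_n-V>0$, and the coefficients sum to $V$. Build one hidden layer with these types and these masses, all rows parallel to $v_l$ and all columns parallel to $p'$. It replaces $W_l,\dots,W_{l'}$ by two rank-one matrices whose product of norms is $V\le1$.

Do this in every quiet interval. By Theorem 9 and Proposition 2, the resulting net has depth at most $L_0$, where $L_0$ is of the stated order and is chosen above the bound of Theorem 9. The net still contains a rank-one matrix. Factoring this matrix through a neuron that is active on all samples increases the depth without changing the product of norms. Hence $P_{L'}\le P_L$ for all $L,L'>L_0$, which proves the claims. ∎

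The result carries over to the penalized problem with the depth scaling used in [2].

**Corollary 11 (Weight decay).** Let $\gamma=\min_{i\ne i'}|y_i-y_{i'}|$. Suppose that $0<\lambda\le\gamma^2/(32N)$ and $L\ge\max(2,2\log_2\bar P)$. Every global minimizer, over all widths, of
$$
\frac1N\sum_i|f(x_i)-y_i|^2+\frac\lambda L\sum_l\|W_l\|_F^2
$$
has at most $CN^{13}(1+\Lambda(2\bar P))$ weight matrices of rank different from one. □

*Proof.* By Lemma 1 the optimal value is at most $\lambda\bar P^{2/L}\le2\lambda$. Hence the product of norms is at most $\bar P$, and $|f(x_i)-y_i|\le\gamma/4$. The fitted values thus satisfy $|f(x_i)-f(x_{i'})|\ge|y_i-y_{i'}|/2$. The net is a minimum-norm interpolant of these values, so Theorem 9 applies. ∎

### 3.5 Bounds for Stationary Nets without Biases

Now let $b_l=0$ for all $l$. We drop Assumption 1, and allow any widths. We call a nonzero net *stationary* if there are $\lambda>0$, vectors $g_i$, and diagonal matrices $D_{l,i}$ of subgradients of $\sigma$ at $z_l(x_i)$, such that
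$$
\lambda W_l=\sum_i\beta_{l,i}\,a_{l-1}(x_i)^\top,\qquad \beta_{L,i}=g_i,\qquad \beta_{l,i}=D_{l,i}W_{l+1}^\top\beta_{l+1,i}. \tag{19}
$$
For a smooth loss with weight decay, $g_i$ is the negative gradient of the loss with respect to $f(x_i)$. A Clarke gradient is a convex combination of limits of gradients [16]. Clarke critical points therefore satisfy (19) after repeating samples and dividing each $g_i$ among its copies.

Taking the inner product of (19) with $W_l$ gives
$$
\lambda\|W_l\|_F^2=\sum_ig_i\cdot f(x_i)\qquad\text{for every }l.
$$
The same computation for one neuron shows that its row and column have equal norms. Define
$$
K=\frac{\prod_l\|W_l\|_F\ \sum_i|g_i|\,|x_i|}{\sum_ig_i\cdot f(x_i)}\ \ge\ 1.
$$
Repeating samples as above does not change $K$.

In this setting, areas take the place of distances. Write $|a\wedge a'|$ for the area of the parallelogram spanned by $a$ and $a'$.

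**Lemma 12 (Dissipation of area).** If $a\cdot a'\ge0$ and $\|W\|_F\le1$, then
$$
|\sigma(Wa)\wedge\sigma(Wa')|\le\tfrac12|a\wedge a'|.
$$
□

*Proof.* For each row $w$ we find $\tilde w$ with $|\tilde w|\le|w|$, $\tilde w\cdot a=\sigma(w\cdot a)$ and $\tilde w\cdot a'=\sigma(w\cdot a')$. If $w\cdot a$ and $w\cdot a'$ have the same weak sign, take $w$ or $0$. If $w\cdot a>0>w\cdot a'$, project $w$ onto $a'^\perp$. This does not decrease its inner product with $a$, so we can scale it down to the required value. The remaining case is symmetric.

On $a$ and $a'$ the layer thus agrees with a linear map of Frobenius norm at most one. The product of the two largest singular values of such a map is at most $1/2$. ∎

**Theorem 13 (Exact bottleneck at stationary points).** Consider a stationary net without biases, and let
$$
l_0=\lceil2\log_2K\rceil+4.
$$
If $L>l_0$, then $W_{l_0},\dots,W_L$ have rank one, and $W_{l_0},\dots,W_{L-1}$ are entrywise nonnegative. □

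*Proof.* Discard zero inputs and neurons with zero weights. By homogeneity we may normalize to $|x_i|=1$, $\|W_l\|_F=1$ and $\lambda=1$. Then $\sum_i|\beta_{l,i}|\le K$ in every layer. Write $a_{l,i}=a_l(x_i)$. For a neuron $j$ of hidden layer $l+1$, (19) gives
$$
w_j=\sum_ic_{ji}a_{l,i},\qquad \sum_i|c_{ji}|\le K,\qquad u_j=\sum_i\beta_{l+2,i}\,\sigma(w_j\cdot a_{l,i}). \tag{20}
$$

For $1\le l<L$, Lemma 12 gives $|a_{l,i}\wedge a_{l,i'}|\le2^{1-l}$. By (19), the longest of the vectors $a_{l,i}$ has norm at least $1/K$. Let $v$ be its direction. Then $v\cdot a_{l,i}\ge0$, and
$$
\operatorname{dist}(a_{l,i},\mathbb Rv)\le K2^{1-l}\qquad\text{for all }i. \tag{21}
$$

Fix $l_0\le m<L$ and put $l=m-2$. The bound in (21) is at most $1/(2K)$. By (20), each neuron $j$ of layer $l+1$ has $w_j=\gamma_jv+w_j^\perp$ with $|w_j^\perp|\le1/2$ and $|\gamma_j|\ge\sqrt3/2$. Therefore
$$
\big|\sigma(w_j\cdot a_{l,i})-\sigma(\gamma_j)\,v\cdot a_{l,i}\big|\le\frac1{4K}. \tag{22}
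$$
If $\gamma_j<0$, then (20) would give $|u_j|\le1/4$. So all $\gamma_j$ are positive.

For a neuron $j'$ of layer $m$, (20) and (22) give
$$
(w_{j'})_j=\sqrt{\mu_j}\,(\gamma_j\theta+\varepsilon_j),\qquad |\varepsilon_j|\le\tfrac14,\qquad \theta=\sum_ic_{j'i}\,v\cdot a_{l,i}.
$$
Since $|w_{j'}|=1$, we have $|\theta|\ge3/4$. All entries of $w_{j'}$ thus have the sign of $\theta$. If this sign were negative, the neuron would vanish on all samples, and (20) would give $u_{j'}=0$. Hence $W_m$ is entrywise positive.

For each sample, either $a_{m-1,i}=0$ or $D_{m,i}=\mathrm{Id}$. With $M=\sum_i\beta_{m+1,i}a_{m-1,i}^\top$, (19) becomes
$$
W_m=W_{m+1}^\top M,\qquad W_{m+1}=MW_m^\top.
$$
Thus $W_m=W_mM^\top M$. By (21) in layer $m-1$, $\mathrm{sv}_2(M)\le1/4$. The eigenvalue $1$ of $M^\top M$ is therefore simple, so $W_m$ and $W_{m+1}$ have rank one. ∎

The optimal escape directions of [5] maximize $\sum_ig_i\cdot f(x_i)$, for fixed $g_i$, on the sphere $\sum_l\|W_l\|_F^2=L$. A chain of width one attains the value
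$$
\alpha=\max_{|w|=1}\Big|\sum_ig_i\,\sigma(w\cdot x_i)\Big|
$$
at every depth. If $\alpha>0$, every maximizer is stationary by the nonsmooth multiplier rule [16], and $K\le\alpha^{-1}\sum_i|g_i||x_i|$. Its layers therefore have rank exactly one from an index that is bounded independently of $L$.

## 4 Examples – Layers of Higher Rank

### 4.1 Exceptional Layers of Minimizers

The exceptional set in Theorem 9 need not be empty. In the plane, take the origin and one nonzero point on each of $13$ equally spaced rays. Let $y=|x^{(1)}|+|x^{(2)}|$, and choose the radii so that the targets are distinct. This function is a hidden layer of mass $4$, so $P_L\le4$ for all $L\ge2$.

Suppose that a minimizer has $W_1=pv^\top$ with $|v|=1$. Then $|f(x)-f(0)|\le P_L|v\cdot x|$. Some nonzero sample satisfies $|v\cdot x|\le\pi|x|/13$, and its target is at least $|x|$. This gives $P_L\ge13/\pi>4$, a contradiction. Hence $W_1$ has rank two in every minimizer, at every depth.

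### 4.2 Sharpness of the Stationary Bound

Take the two coordinate vectors of $\mathbb R^2$ as inputs, and $g_1=g_2=1$. For any $m\ge1$, let
$$
W_1=\dots=W_m=\frac{\mathrm{Id}_2}{\sqrt2},\qquad W_{m+1}=\frac{(1,\ 1)}{\sqrt2},\qquad W_l=1\quad(l>m+1).
$$
With the subgradient $0$ at zero, (19) holds for $\lambda=2^{(1-m)/2}$. Both outputs equal $2^{-(m+1)/2}$, so $K=2^{(m+1)/2}$ and $l_0=m+5$. The first matrix of rank one is $W_{m+1}$. Thus the index in Theorem 13 can be lowered by at most four.

## 5 Discussion and Open Problems

We have shown that minimum-norm ReLU nets on finite data with distinct targets spend all but a bounded number of layers at rank exactly one. In this setting the picture of inserted identity layers from [2] holds exactly, and the expansion assumed in [3] is determined by one constant. The exponent $13$ has not been optimized, and the true growth of the exceptional set with $N$ is unknown.

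Theorem 9 has two restrictions. Distinct targets keep the storage function finite, so classification with repeated labels is not covered. Theorem 13 allows repeated labels, but only without biases and when $2\log_2K$ is below the depth. Also, our normal form moves thresholds at no cost, so the proof does not apply when biases are penalized. Whether exactness survives in these two cases remains open.

Finally, the results concern a fixed sample and growing depth. When a function must be fitted on a whole domain, the bottleneck can have rank above one [3]. The samples then carry no natural order, and the classification of neurons by initial and final segments would need a replacement.
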